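# Limits of Simplification for Sum-of-Squares Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum-of-squares constraint of degree $2d$ in $n$ variables is usually enforced with a Gram matrix indexed by $\binom{n+d}{n}$ monomials. Simplification methods exploit sparsity to replace this formulation by a smaller, equivalent one. This paper proves lower bounds for all such methods. For each $n\ge2$ and $d\ge 2n+1$, an explicit constraint is given with four decision variables and at most $4n+3$ terms. Every polynomial basis that preserves its feasible set has more than $6^{-n}\binom{n+d}{n}$ elements. For some values of the decision variables, every decomposition uses that many monomials. For fixed $n$, the boundary of the feasible set has algebraic degree $2^{\Omega(d^n)}$. Consequently every exact semidefinite formulation has $\Omega(d^n)$ scalar variables, and every one with blocks of polynomial size has $\Omega(d^n/\log d)$ equality constraints. The unsimplified Gram formulation has $O(d^n)$ monomials and $O(d^n)$ equality constraints.

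## I. Introduction

A sum-of-squares (SOS) program optimizes over polynomials that are required to be sums of squares. Such a program is solved by writing each constrained polynomial as $z^TQz$, with $z$ a vector of monomials and $Q\succeq0$. The result is a semidefinite program (SDP) [2], [3]. For degree $2d$ in $n$ variables, $z$ has length $l_z=\binom{n+d}{n}$.

A polynomial with few terms has a description much shorter than $l_z$, and many methods try to shrink the SDP accordingly. Monomials can be discarded using the Newton polytope [4] or the zero diagonal algorithm of Seiler, Zheng and Balas [1]; see also the earlier work [5], [6], [7]. Facial reduction [8] and symmetry reduction [9] allow bases that are not monomial. In one variable, Averkov and Scheiderer [10] obtain blocks whose size depends only on the number of terms, and they ask for similar results in several variables. These methods raise the question of how much can be saved by any exact simplification.

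The closest lower bounds address other situations. Averkov [11] showed that the cone of all SOS polynomials of degree at most $2d$ requires a block of size $l_z$. That cone has more than $l_z$ independent coefficients, so the result does not apply to sparse data. The bounds on SOS proofs in [12] and on general SDP formulations in [13] concern combinatorial problems with a growing number of variables. No bound of order $l_z$ appears to be known for a fixed number of variables and terms.

This paper gives such a bound for every $n\ge2$. An SOS constraint with at most $4n+3$ terms is constructed for which no choice of basis saves more than a factor depending only on $n$. In two variables the constraint has at most eleven terms, and asymptotically at least half of all monomials must be kept. The argument is then extended to reformulations that do not use a Gram matrix. The number of equality constraints in the Gram formulation is shown to be optimal, up to a logarithmic factor, among all SDPs with blocks of polynomial size.

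The construction places a univariate spectral factorization of degree about $(d/n)^n$ inside a sparse constraint of degree $2d$. It uses a classical inequality of Bernstein type [17] and a perturbation similar to that of Lasserre [18]. The use of boundary degree to bound the size of an SDP is due to Gouveia, Parrilo and Thomas [14], and was sharpened by Fawzi and Safey El Din [15]. Exponential degrees are known for generic SDPs [15], [16]. Here they are obtained from a bounded number of terms.

## II. SOS Polynomials and Programs

For $\alpha\in\mathbb N^n$ write $x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ and $|\alpha|=\sum_i\alpha_i$. The cone of sums of squares in $\mathbb R[x]$ is $\Sigma[x]$. Two standard facts are used [2]. If $\sum_i f_i^2$ has degree at most $2d$ then each $f_i$ has degree at most $d$. Also, the SOS polynomials of degree at most $2d$ form a closed cone.

Let $a(x,u)$ be a polynomial in $x$ that depends affinely on decision variables $u$. Its *feasible set* is the closed convex set
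$$\mathcal F:=\{u:\ a(x,u)\in\Sigma[x]\}.$$
A vector $z$ of polynomials is a *valid basis* if for every $u\in\mathcal F$ there is a $Q\succeq0$ with $a(x,u)=z^TQz$. Equivalently, each such $a(x,u)$ is a sum of squares of polynomials in the span of $z$. A method that uses several Gram blocks gives a valid basis by stacking their bases.

The zero diagonal algorithm rests on the fact that a monomial square can be cancelled only if its exponent is a midpoint of other exponents. The next lemma uses midpoints in the opposite direction. It is a case of Reznick's theory of mediated sets [19]. For $d\ge2$ define
$$W:=\sum_{i=1}^n\left(x_i^2+x_i^{2d}\right).$$

**Lemma 1.** *If $1\le|\alpha|\le d$ then $W-x^{2\alpha}\in\Sigma[x]$.*

*Proof.* Let $M:=\{\xi\in\mathbb N^n:1\le|\xi|\le d\}$, and let $V$ consist of the unit vectors $e_i$ and their multiples $de_i$. Each $\xi\in M\setminus V$ is the midpoint of distinct points $\xi^\pm\in M$. Indeed, take $\xi\pm(e_i-e_j)$ if two entries $\xi_i,\xi_j$ are positive, and take $\xi\pm e_i$ if $\xi$ is a multiple of $e_i$.

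Start a random walk at $\alpha$ that moves from $\xi$ to $\xi^+$ or $\xi^-$ with equal probability and stops on $V$. One of $\xi^\pm$ has larger Euclidean norm than $\xi$, so $V$ can be reached from every state. Hence the expected number $\nu_\xi$ of visits to each $\xi\notin V$ is finite. Let $\pi_\beta$ be the probability of stopping at $\beta$. Summing the expected increments of $x^{2\xi}$ gives
$$\sum_{\beta\in V}\pi_\beta x^{2\beta}-x^{2\alpha}=\frac12\sum_{\xi\in M\setminus V}\nu_\xi\left(x^{\xi^+}-x^{\xi^-}\right)^2 .$$
The lemma follows since $\pi_\beta\le1$. ∎

## III. Spectral Factorization

This section solves an extremal problem over the SOS decompositions of a univariate trinomial. Let $N\ge2$ be even and $s>0$. Define
$$C_s(t):=1+t^{2N-2}+s\,t^{2N},\qquad R_s(\rho):=\rho^{2N}-\rho^2+s .$$
The polynomial $R_s$ is even, and it is positive on the imaginary axis. Its roots can therefore be listed as $\pm\rho_1,\dots,\pm\rho_N$ with $\operatorname{Re}\rho_j>0$. Set
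$$\sigma(s):=\sum_{j=1}^N\rho_j,\qquad E_s(t):=\prod_{j=1}^N(1-\mathrm i\rho_jt)=X_s(t)-\mathrm iY_s(t),$$
where $X_s$ and $Y_s$ are real polynomials. The list $\rho_1,\dots,\rho_N$ is closed under conjugation, so
$$X_s^2+Y_s^2=\prod_j(1+\rho_j^2t^2)=t^{2N}R_s(\mathrm i/t)=C_s .$$
The zeros of $E_s$ lie in the open lower half-plane. Thus $E_s$ is the *spectral factor* of $C_s$.

The polynomial $\prod_j(1+\rho_jt)$ is a product of real linear and quadratic factors with positive coefficients. Hence $\sigma(s)>0$, and all $N+1$ coefficients of $E_s$ are nonzero.

Two lemmas are needed. The first is a version of Bernstein's inequality with a majorant [17, Ch. IX]. A proof is included because the equality case is essential.

**Lemma 2.** *Let $F$ be a vector of real polynomials with $\|F(t)\|^2=C_s(t)$. Then $\|F'(0)\|\le\sigma(s)$. Equality holds for $F=(X_s,Y_s)$. Whenever equality holds, $X_s$ and $Y_s$ lie in the span of the entries of $F$.*

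*Proof.* Since $E_s'(0)=-\mathrm i\sigma(s)$, the vector $(X_s,Y_s)$ gives equality. For general $F$, assume $\tau:=\|F'(0)\|>0$. Since $C_s(0)=1$ and $C_s'(0)=0$, the vectors $\eta_1:=F(0)$ and $\eta_2:=F'(0)/\tau$ are orthonormal. Define
$$\Theta(t):=\frac{\eta_1^TF(t)-\mathrm i\,\eta_2^TF(t)}{E_s(t)} .$$
Then $|\Theta|\le1$ on the real line. There are no poles in the closed upper half-plane, and none at infinity because $\deg F\le N$. By the maximum principle, $|\Theta|\le1$ on the closed upper half-plane.

Now $\Theta(0)=1$ and $\Theta'(0)=\mathrm i(\sigma(s)-\tau)$. Therefore
$$\Theta(\mathrm iy)=1-(\sigma(s)-\tau)y+O(y^2),$$
and small $y>0$ gives $\tau\le\sigma(s)$.

Suppose $\tau=\sigma(s)$ and $\Theta$ is not constant. Then $\Theta=1+ct^k+O(t^{k+1})$ with $c\ne0$ and $k\ge2$. The term $ct^k$ is positive along some ray in the closed upper half-plane, contradicting $|\Theta|\le1$. Thus $\Theta\equiv1$, which means $\eta_1^TF=X_s$ and $\eta_2^TF=Y_s$. ∎

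The second lemma describes the dependence on $s$. Fix an open interval $J\subset(0,\infty)$ containing no critical value of the map $\rho\mapsto\rho^2-\rho^{2N}$. The roots $\rho_j$ can be taken to be analytic functions of $s\in J$.

**Lemma 3.**

*(a) If a nonzero polynomial $\Psi$ satisfies $\Psi(s,\sigma(s)^2)=0$ for all $s\in J$, then $\deg\Psi\ge2^{N-1}$.*

*(b) The polynomials $X_s,Y_s$ with $s\in J$ span all real polynomials of degree at most $N$.*

*Proof.* Over the complement of its critical values, $\rho\mapsto\rho^2-\rho^{2N}$ is a connected covering. Hence analytic continuation along loops in the $s$-plane permutes the $2N$ roots of $R_s$ transitively. These permutations commute with $\rho\mapsto-\rho$.

The polynomial $R_0$ has a double root at zero, and its other roots are simple. A small loop around $s=0$ therefore exchanges the two roots near $\pm\sqrt s$ and fixes the rest. By conjugating this loop, for each $j$ one obtains a loop that changes the sign of $\rho_j$ alone. Consequently, *any polynomial identity in $s,\rho_1,\dots,\rho_N$ on $J$ remains true after arbitrary sign changes of the $\rho_j$.*

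(a) Changing one sign in a relation $\sum_jc_j\rho_j=0$ and subtracting gives $c_j=0$. So the functions $\rho_j$ are linearly independent. The expressions $(\pm\rho_1\pm\dots\pm\rho_N)^2$ therefore give $2^{N-1}$ distinct analytic functions. Each is a root of $\Psi(s,\cdot)$, viewed as a nonzero polynomial over the field of meromorphic functions on $J$.

(b) Let a real linear functional $\ell$ vanish on all $X_s,Y_s$ with $s\in J$, and extend it complex linearly. Then $\ell(E_s)=0$ on $J$. Hence $\ell$ vanishes on $\prod_j(1\pm\mathrm i\rho_jt)$ for every choice of signs. Each pair $1\pm\mathrm i\rho_jt$ has the same span as $1,t$. The products thus span all polynomials of degree at most $N$, and $\ell$ vanishes on that space. ∎

*Example.* For $N=2$, let $Q$ be a Gram matrix of $1+t^2+st^4$ in the basis $1,t,t^2$. Then $\|F'(0)\|^2=Q_{2,2}=1-2Q_{1,3}$ and $|Q_{1,3}|\le\sqrt s$. The maximum of $Q_{2,2}$ is $1+2\sqrt s$, which equals $(\rho_1+\rho_2)^2$.

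## IV. A Sparse SOS Program

This section embeds the extremal problem in a sparse constraint whose degree is much smaller than $N$.

Fix $n\ge2$ and $d\ge2n+1$. Let $q$ be the largest odd integer with $n(q-1)\le d-1$, so that $3\le q\le d-1$. From now on
$$N:=q^n-q .$$
This number is even and at least $\frac23q^n$. Maximality of $q$ gives $d\le n(q+1)$, and hence
$$l_z\le\left(\frac{e(n+d)}{n}\right)^n\le\big(e(q+2)\big)^n\le\frac32\left(\frac{5e}{3}\right)^nN\le6^nN. \tag{1}$$

For $f\in\mathbb R[x]$ define the *restriction*
$$\hat f(t):=f\big(t^2,\,t^q,\,t^{q^2},\dots,t^{q^{n-1}}\big).$$
The *weight* of $x^\alpha$ is the degree of its restriction, namely $2\alpha_1+q\alpha_2+\dots+q^{n-1}\alpha_n$. The following binomials restrict to zero:
$$g_1:=x_1^q-x_2^2,\qquad g_k:=x_k^q-x_{k+1}\quad(2\le k\le n-1).$$

Three properties of the restriction are used.

1. The only monomial of weight $q$ is $x_2$. This holds because $q$ is odd.

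2. For $0\le j\le N$ there is a unique monomial $\mu_j$ of weight $q-1+j$ with all exponents less than $q$. To find it, choose $0\le\alpha_1<q$ with $2\alpha_1\equiv q-1+j \pmod q$. The remaining weight is a multiple of $q$ that exceeds $-q$ and is less than $q^n$. Its base $q$ digits give the other exponents. Note that $1\le\deg\mu_j\le d-1$ and $\mu_1=x_2$.

3. If $\hat h=0$ then $h=\sum_kh_kg_k$ with $\deg h_k\le\deg h-q$. To see this, repeatedly replace a factor $x_k^q$, $k<n$, by the monomial $x_k^q-g_k$ of lower degree. The remainder contains only monomials with $\alpha_1,\dots,\alpha_{n-1}<q$. These have distinct weights, by reduction modulo $q$ and base $q$ expansion. So the remainder is zero.

Let $G:=\sum_{k=1}^{n-1}g_k^2$. The decision variables are $u=(s,v,\varepsilon,K)\in\mathbb R^4$, and the constraint polynomial is
$$a(x,u):=\mu_0^2+\mu_{N-1}^2+s\,\mu_N^2-v\,g_1+\varepsilon W+KG. \tag{2}$$
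Its degree is at most $2d$. There are $2n$ terms in $W$, at most $2n-1$ further terms in $G$, and the four terms $\mu_0^2,\mu_{N-1}^2,\mu_N^2,x_1^q$. The total is at most $4n+3$. In the rest of the paper $\mathcal F$ is the feasible set of (2).

If $s,\varepsilon,K\ge0$ then $v=0$ is feasible. Increasing $K$ preserves feasibility. The next two lemmas show that the largest feasible $v$ tends to $\sigma(s)^2$ when first $K\to\infty$ and then $\varepsilon\to0$.

**Lemma 4.** *For all $s,\varepsilon>0$ there is a $K\ge0$ with $(s,\sigma(s)^2,\varepsilon,K)\in\mathcal F$.*

*Proof.* Define
$$\mathcal C:=\{h:\ \text{for every }\varepsilon>0\text{ there is }K\ge0\text{ with }h+\varepsilon W+KG\in\Sigma[x]\}.$$
This is a convex cone containing $\Sigma[x]$ and each $-g_k^2$. If $h+\delta W\in\mathcal C$ for all $\delta>0$ then $h\in\mathcal C$.

The first step is to show that $\mathcal C$ contains many multiples of the $g_k$. This is a primal form of the ideal-like property of kernels of moment matrices [20]. Suppose $-\varphi^2\in\mathcal C$, and let $b$ be a monomial with $1\le\deg b\le d$. For $\delta>0$,
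$$\pm2b\varphi+\delta W=\frac1\delta(\delta b\pm\varphi)^2+\delta(W-b^2)-\frac1\delta\varphi^2 .$$
The right side lies in $\mathcal C$ by Lemma 1. Hence $\pm b\varphi\in\mathcal C$. By linearity this holds for every polynomial $b$ of degree at most $d$ with $b(0)=0$.

If $\deg\varphi\le d-2$, the choice $b=x_i^2\varphi$ gives $-(x_i\varphi)^2\in\mathcal C$. Induction from $\varphi=g_k$ shows that $-(mg_k)^2\in\mathcal C$ for every monomial $m$ with $\deg m\le d-1-q$. Every nonconstant monomial of degree at most $2d-2-q$ factors as $bm$, with $m$ of this kind and $1\le\deg b\le d$. Therefore
$$pg_k\in\mathcal C\quad\text{whenever }p(0)=0\text{ and }\deg p\le2d-2-q. \tag{3}$$

The second step is to lift the spectral factor. Obtain $f_1,f_2\in\mathbb R[x]$ from $X_s,Y_s$ by replacing each $t^j$ with $\mu_j$. Set
$$h:=\mu_0^2+\mu_{N-1}^2+s\mu_N^2-\sigma(s)^2g_1-f_1^2-f_2^2 .$$
Then $\deg h\le2d-2$ and $\hat h=t^{2q-2}(C_s-X_s^2-Y_s^2)=0$. By property 3, $h=\sum_kh_kg_k$ with $\deg h_k\le2d-2-q$.

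In this sum, the coefficient of $x_2^2$ is $-h_1(0)$. For $k\ge2$ the coefficient of $x_{k+1}$ is $-h_k(0)$. On the other hand, $h$ has no linear terms, because $f_1$ and $f_2$ vanish at the origin. Its coefficient of $x_2^2$ is
$$\sigma(s)^2-X_s'(0)^2-Y_s'(0)^2=0 .$$
Thus $h_k(0)=0$ for every $k$, and $h\in\mathcal C$ by (3). It follows that $h+f_1^2+f_2^2\in\mathcal C$, which is the claim. ∎

Let $U\subset\mathbb R[t]$ be a finite-dimensional subspace. Call $u$ *$U$-feasible* if $a(x,u)=\sum_if_i^2$ with every $\hat f_i\in U$. Each point of $\mathcal F$ is $U_0$-feasible, where $U_0$ consists of the polynomials of degree at most $dq^{n-1}$.

**Lemma 5.** *Fix $s>0$ and $U$.*

*(a) For fixed $\varepsilon$, the coordinate $v$ is bounded over all $U$-feasible points $(s,v,\varepsilon,K)$.*

*(b) If the points $(s,v_k,\varepsilon_k,K_k)$ are $U$-feasible and $\varepsilon_k\to0$, then $\limsup v_k\le\sigma(s)^2$.*

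*(c) If in addition $v_k\to\sigma(s)^2$, then $U$ contains $t^{q-1}X_s$ and $t^{q-1}Y_s$.*

*Proof.* Let $a(x,u)=\sum_if_i^2$, and let $F$ be the vector with entries $\hat f_i\in U$. Since $a(0,u)=0$, each $f_i$ vanishes at the origin. The coefficient of $x_2^2$ in $a$, which is $v+\varepsilon$, is therefore the sum of the squared coefficients of $x_2$ in the $f_i$. Write $[t^q]F$ for the coefficient of $t^q$ in $F$. By (2) and property 1,
$$\|F(t)\|^2=t^{2q-2}C_s(t)+\varepsilon\hat W(t),\qquad \big\|[t^q]F\big\|^2=v+\varepsilon. \tag{4}$$
Neither equation involves $K$.

Let $\zeta$ be a basis of $U$ that is orthonormal in $L^2[0,1]$, and write $F=B\zeta$. Replacing $B$ by $(B^TB)^{1/2}$ preserves (4), so $B$ may be taken square. Its squared Frobenius norm is
$$\int_0^1\big(t^{2q-2}C_s+\varepsilon\hat W\big)\,dt .$$
Thus $B$, and with it $v$, is bounded when $\varepsilon$ is bounded. This proves (a).

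For (b) and (c), pass to a subsequence on which the matrices $B$ converge and $v_k$ tends to $\bar v:=\limsup v_k$. The limit $F$ has entries in $U$ and satisfies (4) with $\varepsilon=0$ and $v=\bar v$. The first equation forces $F=t^{q-1}F_0$ for a polynomial vector $F_0$ with $\|F_0\|^2=C_s$. The second gives $\|F_0'(0)\|^2=\bar v$. Both claims now follow from Lemma 2. ∎

*Example.* Let $n=2$ and $d=5$. Then $q=3$, $N=6$, and the restriction is to the cusp $(t^2,t^3)$. The monomials $\mu_0,\dots,\mu_6$ are
$$x_1,\quad x_2,\quad x_1^2,\quad x_1x_2,\quad x_2^2,\quad x_1^2x_2,\quad x_1x_2^2 .$$
The constraint polynomial is
$$\begin{aligned}a={}&x_1^2+x_1^4x_2^2+s\,x_1^2x_2^4+v\,(x_2^2-x_1^3)\\&+\varepsilon\,(x_1^2+x_2^2+x_1^{10}+x_2^{10})+K\,(x_1^3-x_2^2)^2 .\end{aligned}$$
The limiting bound on $v$ is the square of the sum of the six right half-plane roots of $\rho^{12}-\rho^2+s$.

## V. Lower Bounds for Basis Reduction

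The first main result has two parts. Part (a) covers any change of basis that preserves the feasible set. Part (b) covers monomial selection for a single polynomial, even when the selection may depend on its coefficients.

**Theorem 1.** *Let $n\ge2$ and $d\ge2n+1$, and let $a$ be given by (2).*

*(a) Every valid basis for $a$ has at least $N+1>6^{-n}l_z$ elements.*

*(b) There is a rational $u\in\mathcal F$ such that, in every decomposition $a(x,u)=\sum_if_i^2$, the $f_i$ together contain at least $N+1$ distinct monomials.*

*Proof.* (a) Let $U$ be spanned by the restrictions of the elements of a valid basis. Every point of $\mathcal F$ is then $U$-feasible. Fix $s>0$. Lemma 4 gives feasible points $(s,\sigma(s)^2,1/k,K_k)$ for $k=1,2,\dots$. By Lemma 5(c), $U$ contains $t^{q-1}X_s$ and $t^{q-1}Y_s$. This holds for every $s>0$, so $\dim U\ge N+1$ by Lemma 3(b). The comparison with $l_z$ is (1).

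(b) Take $s=1$ and rational numbers $v_k\in[0,\sigma(1)^2]$ converging to $\sigma(1)^2$. By Lemma 4, feasibility of $v=0$, and convexity, there are integers $K_k$ such that $u_k:=(1,v_k,1/k,K_k)$ lies in $\mathcal F$.

Suppose each $a(x,u_k)$ has a decomposition using at most $N$ monomials. There are finitely many monomials of degree at most $d$, so one such set serves for infinitely many $k$. Its restrictions span a space $U$ generated by at most $N$ powers of $t$. By Lemma 5(c), $U$ contains $t^{q-1}X_1$ and $t^{q-1}Y_1$. This is impossible because $E_1$ has $N+1$ nonzero coefficients. ∎

For $n=2$, the ratio $N/l_z$ tends to $1/2$ as $d\to\infty$. At the other extreme, $d=2n+1$ gives $N=3^n-3$. The required basis is then exponential in $n$, although the degree and the number of terms are linear in $n$.

## VI. Lower Bounds for General Simplification Methods

A simplification method might introduce new variables or abandon the Gram matrix altogether. Any exact method must still reproduce the boundary of $\mathcal F$. The next theorem shows that this boundary has very high degree.

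**Theorem 2.** *Every nonzero real polynomial that vanishes on the boundary of $\mathcal F$ has an irreducible factor of degree at least $2^{N-1}$.*

*Proof.* For $s,\varepsilon,K>0$ let $v^*(s,\varepsilon,K)$ be the largest feasible $v$. It exists because $v=0$ is feasible, $\mathcal F$ is closed, and Lemma 5(a) applies with $U=U_0$. It is nondecreasing and bounded in $K$, so it has a finite limit $v^*(s,\varepsilon)$ as $K\to\infty$. Lemma 4 gives $v^*(s,\varepsilon)\ge\sigma(s)^2$. Together with Lemma 5(b), this yields
$$\lim_{\varepsilon\downarrow0}v^*(s,\varepsilon)=\sigma(s)^2. \tag{5}$$

For a nonzero polynomial $\Phi(s,v,\varepsilon,K)$, let $\Phi^\sharp(s,v,\varepsilon)$ be the coefficient of the highest power of $K$ that occurs. Let $\Phi^\flat(s,v)$ be the coefficient of the lowest power of $\varepsilon$ that occurs in $\Phi^\sharp$. Then $\Phi^\flat\ne0$ and $\deg\Phi^\flat\le\deg\Phi$. The map $\Phi\mapsto\Phi^\flat$ is multiplicative.

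Suppose $\Phi$ vanishes on the boundary of $\mathcal F$. Then
$$\Phi\big(s,v^*(s,\varepsilon,K),\varepsilon,K\big)=0\qquad\text{for all }s,\varepsilon,K>0 .$$
Dividing by the highest power of $K$ and letting $K\to\infty$ gives $\Phi^\sharp(s,v^*(s,\varepsilon),\varepsilon)=0$. Dividing by the lowest power of $\varepsilon$ and using (5) gives $\Phi^\flat(s,\sigma(s)^2)=0$.

Analytic functions on $J$ form an integral domain. Hence some irreducible factor $\Phi_1$ of $\Phi$ satisfies $\Phi_1^\flat(s,\sigma(s)^2)=0$ on $J$. By Lemma 3(a), $\deg\Phi_1\ge2^{N-1}$. ∎

A *description* of a set $S\subseteq\mathbb R^4$ with $k$ auxiliary variables and degree $\delta$ is a representation
$$S=\{u:\ \exists\,y\in\mathbb R^k\text{ such that }\mathcal B(u,y)\}.$$
Here $\mathcal B$ is a finite Boolean combination of polynomial equations and inequalities of degree at most $\delta$, with arbitrary real coefficients. It is assumed that $k\ge1$ and $\delta\ge2$. The following is the degree bound for eliminating one block of quantifiers, due to Basu, Pollack and Roy [21]. It does not depend on the number of polynomials in $\mathcal B$.

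**Theorem 3 ([21]).** *There is an absolute constant $\kappa$ such that every set with such a description is a finite Boolean combination of sign conditions on polynomials in $u$ of degree at most $\delta^{\kappa k}$.*

An *SDP formulation* of $\mathcal F$ expresses it as the set of $u$ for which there are free variables $w$ and matrices $Q_j$ with
$$A_0u+A_1w+\sum_{j=1}^r\mathcal A_j(Q_j)=b,\qquad Q_1,\dots,Q_r\succeq0. \tag{6}$$
The maps $\mathcal A_j$ are linear, $b\in\mathbb R^l$, and $Q_j$ has size $m_j\times m_j$. Let $m:=\max(2,m_1,\dots,m_r)$. No relation between the $Q_j$ and SOS decompositions is assumed.

**Theorem 4.** *Let $n\ge2$ and $d\ge2n+1$, and let $\mathcal F$ be the feasible set of (2). Recall that $N\ge6^{-n}l_z$.*

*(a) Every description of $\mathcal F$, or of its complement, satisfies $k\log_2\delta\ge(N-1)/\kappa$.*

*(b) Every SDP formulation of $\mathcal F$ satisfies*
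$$\sum_jm_j^2\ge\frac{N-1}{\kappa}\qquad\text{and}\qquad l\ge\frac{N-1}{\kappa\log_2m}.$$

*Proof.* (a) Apply Theorem 3 and discard any identically zero polynomials. Membership in $\mathcal F$ is locally constant wherever none of the remaining polynomials vanishes. Their product therefore vanishes on the boundary of $\mathcal F$. The irreducible factor given by Theorem 2 divides one of them. Hence $2^{N-1}\le\delta^{\kappa k}$.

(b) The set $\mathcal F$ is not an affine subspace, so $l\ge1$ and $\sum_jm_j\ge1$. Eliminate $w$ by projecting the equations in (6) onto the orthogonal complement of the range of $A_1$. Then substitute $Q_j=B_jB_j^T$ with $B_j$ square. This gives a description of degree two with $\sum_jm_j^2$ auxiliary variables. The first bound follows from (a).

The second bound uses a dual description. By averaging solutions of (6), choose one, $(u^\circ,w^\circ,Q^\circ)$, for which the range of each $Q_j^\circ$ contains the range of $Q_j$ in every solution. Restrict each block to this range. This leaves $\mathcal F$ and $l$ unchanged and does not increase $m$. It may thus be assumed that every $Q_j^\circ$ is positive definite.

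Let $\mathcal D\subseteq\mathbb R^l$ be the convex cone of all vectors $A_1w+\sum_j\mathcal A_j(Q_j)$ with $Q_j\succeq0$. The point $b-A_0u^\circ$ lies in its relative interior. If $b-A_0u$ lies in the closure of $\mathcal D$, then $(1-\theta)u+\theta u^\circ\in\mathcal F$ for $0<\theta\le1$. Since $\mathcal F$ is closed, $u\in\mathcal F$. By separation, $u\notin\mathcal F$ if and only if there is a $\lambda\in\mathbb R^l$ with
$$A_1^T\lambda=0,\qquad\mathcal A_j^*(\lambda)\succeq0\ \text{ for all }j,\qquad\lambda^T(b-A_0u)<0 .$$
Express the semidefinite conditions by nonnegativity of all principal minors. The result describes the complement of $\mathcal F$ with $l$ auxiliary variables and degree $m$. The second bound follows from (a). ∎

The unsimplified Gram formulation has $m=l_z$ and $l=\binom{n+2d}{n}\le2^nl_z$. For fixed $n$, no formulation with blocks of size polynomial in $d$ can therefore reduce $l$ by more than a factor $O(\log d)$. The bounds of Theorem 4 also hold for the cone of all SOS polynomials supported on the terms of (2), because $\mathcal F$ is an affine preimage of that cone.

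*Example.* For $n=2$ and $d=21$, the constraint (2) has eleven terms, with $q=11$, $N=110$ and $l_z=253$. Every valid basis has at least $111$ elements. The boundary of the feasible set has an irreducible component of degree at least $2^{109}$.

This degree is caused by the SOS relaxation itself. The set of $u$ for which $a(x,u)$ takes a negative value has a description with $n$ auxiliary variables and degree $2d+1$. By Theorem 3, its boundary is covered by hypersurfaces of degree at most $(2d+1)^{\kappa n}$. For fixed $n$, replacing nonnegativity by the SOS condition raises the degree from polynomial in $d$ to exponential in $d^n$.

## VII. Conclusions

This paper constructed SOS constraints in any number $n\ge2$ of variables that have at most $4n+3$ terms and admit no substantial exact simplification. For fixed $n$, the full monomial basis is optimal up to a constant factor among all polynomial bases. The number of equality constraints is optimal up to a logarithmic factor among all SDP formulations with blocks of polynomial size. Thus few terms alone do not guarantee a small SDP.

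The results concern exact formulations and do not rule out small approximate ones. No bound was given on the size of the rational point in Theorem 1(b). For SDPs that are not of Gram type, Theorem 4 bounds the total matrix dimension from below only by order $\sqrt{l_z}$. Whether order $l_z$ is necessary there is left open.
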